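# When Adherence Persists: Exact Conditions and Sharp Error Bounds for Adherence-Aware Recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A person's willingness to follow an algorithm is rarely redrawn every period. Grand-Clément and Pauphilet showed that random adherence reduces to an ordinary Markov decision process, AdaMDP, when it is independent over time, and they left the time-invariant random models open. We remove the independence assumption. We first give a necessary and sufficient condition for the reduction to be exact. We then determine its worst-case error, up to constants that depend only on the mean adherence level. Let $H$ be the effective horizon, and let adherence stay within $\delta$ of its mean. Under arbitrary dependence, and already for a single persistent adherence level, the error has order $\min\{H,\delta^2H^2\}$. For persistent levels that are independent across states, AdaMDP can overstate the optimal return by order $\min\{H,\delta^2H^{3/2}\}$ and understate it by order $\min\{H,\delta^2H^{7/4}\}$, and by no more. The last quantity is also the worst-case regret of its recommendation.

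## 1. Introduction

When an algorithm advises a physician or a store manager, only part of its advice is implemented. Grand-Clément and Pauphilet (2022), henceforth GP, model this situation with the adherence-aware Markov decision process, AdaMDP. The decision maker (DM) follows the recommendation with probability $\theta$ and otherwise follows her baseline policy. The model is justified by an equivalence theorem: random adherence with mean $\theta$ leads to the same optimal return and recommendation as AdaMDP, provided that it is independent across periods (GP, theorem 3.1).

This proviso excludes a natural situation. A physician who distrusts the algorithm for one type of patient today will probably distrust it tomorrow. GP formulate two such time-invariant random models, and their table 1 lists the relation of both to AdaMDP as unknown. We therefore ask when dependence over time can be ignored, and how much is lost by ignoring it otherwise. We make three contributions.

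**An exact condition for equivalence.** We characterize the adherence laws that are equivalent to AdaMDP, on every fixed state space with at least two states and for every fixed discount factor. The condition is strictly weaker than independence. It fails for every time-invariant law that is not deterministic.

**Sharp error bounds.** We prove matching upper and lower bounds on the error of AdaMDP for both open models and for arbitrary dependence. The bounds are quadratic in the spread of the adherence level. They contain no logarithmic factors and do not depend on the numbers of states and actions. They also extend the adversarial equivalence theorem of GP to adversaries who choose a probability law.

**The value of learning adherence.** When persistent levels are independent across states, the return of a stationary recommendation changes by at most order $\delta^2H^{3/2}$. A recommendation that learns where it is followed can gain order $\delta^2H^{7/4}$. The upper and lower bounds with exponent $7/4$ are our main technical results.

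Section 2 reviews related work. Section 3 presents the model, the two main theorems and two examples. Section 4 develops the bounds, and Section 5 discusses extensions. The longer proofs are in the appendices.

## 2. Literature review

The closest work is GP, whose reduction to a surrogate MDP is related to Shani et al. (2019). For time-invariant random adherence, GP solve one special case: a DM who either always adheres or never does. Chen et al. (2024) bound the number of episodes needed to learn fixed, unknown adherence levels. Niño-Mora and Pellitero García (2026) and Pulick et al. (2026) study structured models in which adherence responds to interventions. Our question concerns a single trajectory of a general MDP.

A time-invariant random model is a Bayes-adaptive MDP (Duff 2002), and AdaMDP is the corresponding mean model. The computational difficulty of planning under a prior is studied by Steimle et al. (2021) and Bordais and Raskin (2026). For Dirichlet priors with counts $n$, Kolter and Ng (2009) show that a per-period bonus of order $H^2/n$ makes the mean model optimistic. This corresponds to a total error of order $H^3/n$, where $1/n$ plays the role of $\delta^2$. Sorg et al. (2010) derive variance-based bonuses for other priors. Mannor et al. (2007) give second-order approximations of the bias of a fixed policy's value. The idea that an unbiased perturbation has a second-order effect is thus not new. Our contribution is its exact worst-case size for adherence, including for history-dependent policies.

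One can also bound the error separately for each realization of adherence. The simulation lemma (Kearns and Singh 2002; see Lobel and Parr 2024 for its tight form) then gives order $\delta H^2$. The total variance argument (Sobel 1982, Lattimore and Hutter 2012, Azar et al. 2013) improves this to $\delta H^{3/2}$. Even our largest rate, $\min\{H,\delta^2H^2\}$, is at most $\delta H^{3/2}$, and it is of smaller order whenever $\delta H^{3/2}=o(H)$.

Besides the total variance argument, we borrow the notion of a multiplicative system (Alexits 1961), the performance difference identity (Kakade and Langford 2002), a discrete form of Tanaka's formula (Revuz and Yor 1999, chapter VI), and the second-moment method for mixtures (Ingster and Suslina 2003).

## 3. Modeling dependent adherence decisions

### 3.1. Preliminaries on adherence-aware MDPs

An *instance* consists of finite sets $\mathcal S$ and $\mathcal A$ of states and actions, transition probabilities $P_{sas'}$, rewards $r_{sas'}\in[0,1]$, an initial distribution $p_0$, a discount factor $\lambda\in(0,1)$, and a stationary baseline policy $\pi_{\sf base}$. We fix $\theta\in(0,1)$ and write
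$$H=\frac1{1-\lambda},\qquad \kappa=\tfrac12\min\{\theta,1-\theta\}.$$
A policy $\pi\in\Pi_{\sf H}$ maps the history of states and implemented actions to a distribution over actions. The stationary policies form the subset $\Pi$.

Adherence is described by an array $u\in[0,1]^{\mathcal S\times\mathbb N}$. At period $t\ge0$, the DM draws a Bernoulli variable $z_t$ with parameter $u_{s_t,t}$. She samples $a_t$ from $\pi$ if $z_t=1$ and from $\pi_{\sf base}$ otherwise. This is the effective policy of GP. With $r_t=r_{s_ta_ts_{t+1}}$, the return is $R(\pi,u)=\mathbb E[\sum_t\lambda^tr_t\mid u]\in[0,H]$. Given $u$, a path $(s_0,z_0,a_0,\dots,s_n)$ has probability
$$w\prod_{t<n}u_{s_t,t}^{z_t}(1-u_{s_t,t})^{1-z_t},\tag{3.1}$$
where $w$ depends on the path and on $\pi$, but not on $u$.

AdaMDP is the case $u\equiv\theta$. We write $R_\theta(\pi)$ for its return and $V_\theta=\sup_{\pi\in\Pi_{\sf H}}R_\theta(\pi)$. By GP (section 4.2), $V_\theta=p_0^\top v$, where $v\in[0,H]^{\mathcal S}$ is the unique solution of
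$$v_s=Q^{\sf base}_s+\theta\Delta_s,\qquad s\in\mathcal S,\tag{3.2}$$
with
$$Q_{sa}=\sum_{s'}P_{sas'}(r_{sas'}+\lambda v_{s'}),\qquad Q_s^{\sf base}=\sum_a\pi_{{\sf base},sa}Q_{sa},\qquad \Delta_s=\max_aQ_{sa}-Q_s^{\sf base}\ge0 .$$
Any stationary deterministic policy $\pi^\star$ that maximizes $Q_{sa}$ at every state is optimal for AdaMDP.

### 3.2. Random adherence without independence

Now let $u$ have law $\mu$. The recommender knows $\mu$ but does not observe $u$. Define
$$R_\mu(\pi)=\mathbb E_{u\sim\mu}[R(\pi,u)],\qquad V_\mu=\sup_{\pi\in\Pi_{\sf H}}R_\mu(\pi).$$
We say that $\mu$ has *mean $\theta$* if $\mathbb E[u_{s,t}]=\theta$ for all $s,t$. The theorem of GP states that $V_\mu=V_\theta$ if $\mu$ has mean $\theta$ and the vectors $(u_{s,t})_{s\in\mathcal S}$ are independent across $t$.

**Exact equivalence.** Call $\mu$ *multiplicative* if
$$\mathbb E\Big[\prod_{t\in T}u_{\bar s_t,t}\Big]=\theta^{|T|}\quad\text{for all finite }T\subset\mathbb N\text{ and all states }(\bar s_t)_{t\in T}.\tag{3.3}$$

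**Theorem 3.1.** *Fix $\mathcal S$ with $|\mathcal S|\ge2$, a discount factor $\lambda\in(0,1)$, and a law $\mu$ with mean $\theta$. The following statements are equivalent, where instances range over those with state space $\mathcal S$ and discount factor $\lambda$.*

1. *The law $\mu$ is multiplicative.*
2. *$R_\mu(\pi)=R_\theta(\pi)$ for every instance and every $\pi\in\Pi_{\sf H}$.*
3. *$V_\mu=V_\theta$ for every instance.*

*When they hold, $\pi^\star$ is optimal under $\mu$.*

The proof is in Appendix A. Condition (3.3) allows very strong dependence. For example, let $u_{s,t}=\theta+\kappa\cos(2^t\omega)$ with $\omega$ uniform on $[0,2\pi]$. This law is multiplicative, because no signed sum of distinct powers of two vanishes. Yet each adherence level is a deterministic function of the previous one.

In contrast, if $u_{s,t}=u_s$ for all $t$, then (3.3) forces $\mathbb E[u_s^2]=\theta^2$. A time-invariant law is therefore equivalent to AdaMDP only if it is deterministic.

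**Approximate equivalence.** We say that $\mu$ has *spread at most $\delta$* if $|u_{s,t}-\theta|\le\delta$ almost surely for all $s,t$. We consider three models. The last two are those left open by GP.

- **Unconstrained Random:** the joint law of the $u_{s,t}$ is arbitrary.
- **Time- and State-invariant Random:** all the $u_{s,t}$ equal a single random variable.
- **Time-invariant Random:** $u_{s,t}=u_s$, and the $u_s$ are independent across states.

For each model, define
$$\mathrm{Loss}=\sup\,(V_\theta-V_\mu),\qquad \mathrm{Gain}=\sup\,(V_\mu-V_\theta),\qquad \mathrm{Regret}=\sup\,(V_\mu-R_\mu(\pi^\star)).$$
The suprema run over all instances with discount factor $\lambda$, all laws of the model with mean $\theta$ and spread at most $\delta$, and all choices of $\pi^\star$. Our main result determines these nine quantities.

**Theorem 3.2.** *There are constants $c,C>0$, depending only on $\theta$, such that for all $\lambda\in[1/2,1)$ and $\delta\in(0,1]$, each of Loss, Gain and Regret lies between*
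$$c\min\{H,\delta^2H^\alpha\}\qquad\text{and}\qquad C\min\{H,\delta^2H^\alpha\},$$
*where $\alpha$ is given in Table 1.*

| Random model | Exactly equivalent to AdaMDP | Loss | Gain | Regret |
|---|---|---|---|---|
| Unconstrained | iff multiplicative | $2$ | $2$ | $2$ |
| Time- and State-invariant | iff deterministic | $2$ | $2$ | $2$ |
| Time-invariant | iff deterministic | $3/2$ | $7/4$ | $7/4$ |

*Table 1. The relation of the random models to AdaMDP, and the exponents $\alpha$.*

Returns are of order $H$, so Theorem 3.2 says how much heterogeneity can safely be ignored as $H$ grows. With one common level, the worst-case regret of $\pi^\star$ is $o(H)$ if and only if $\delta=o(H^{-1/2})$. With independent levels, this holds if and only if $\delta=o(H^{-3/8})$.

### 3.3. Examples where persistence hurts or helps

Take an initial state $1$, an absorbing state $2$, actions $\{0,1\}$, and a baseline that always plays $0$. Let $u_{1,t}=u_1$ have mean $\theta$. In both cases below, always recommending $1$ is optimal for every value $x$ of $u_1$. If $f(x)$ is its return, then $V_\mu=\mathbb E[f(u_1)]$ and $V_\theta=f(\theta)$.

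**Case 1: persistence hurts.** Action $0$ earns $0$ and stays in state $1$. Action $1$ earns $1$ and moves to state $2$, which pays $1$ per period. Then $f(x)=Hx/(1-\lambda+\lambda x)$ and $f''\le-2\lambda$. Hence $V_\theta-V_\mu\ge\lambda\operatorname{Var}(u_1)$.

**Case 2: persistence helps.** Action $1$ earns $1$ and stays in state $1$. Action $0$ earns $0$ and moves to state $2$, which pays nothing. Then $f(x)=x/(1-\lambda x)$ and $f''\ge2\lambda$. Hence $V_\mu-V_\theta\ge\lambda\operatorname{Var}(u_1)$.

## 4. Analyzing the error of AdaMDP

We derive Theorem 3.2 from four propositions. The first two allow the means $\bar u_{s,t}=\mathbb E[u_{s,t}]$ to differ from $\theta$, which we use in Section 5.1.

### 4.1. Arbitrary dependence

Our first bound involves only the marginal variances.

**Proposition 4.1.** *Suppose that $\operatorname{Var}(u_{s,t})\le\rho\,\bar u_{s,t}(1-\bar u_{s,t})$ for all $s,t$, where $\rho\ge0$. Then*
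$$|R_\mu(\pi)-R(\pi,\bar u)|\le6\rho H^2\qquad\text{for all }\pi\in\Pi_{\sf H}.$$

*Proof.* Generate a path of length $n$ using the deterministic array $\bar u$, and draw $u\sim\mu$ independently of it. Set
$$x_t=\frac{(u_{s_t,t}-\bar u_{s_t,t})(z_t-\bar u_{s_t,t})}{\bar u_{s_t,t}(1-\bar u_{s_t,t})},\qquad L=\prod_{t<n}(1+x_t),\qquad M=\sum_{t<n}x_t,\qquad \Sigma=\sum_{t<n}x_t^2 .$$
If $\bar u_{s_t,t}\in\{0,1\}$, that entry of $u$ is deterministic and we set $x_t=0$. By (3.1), $L\ge0$, and $\mathbb E_u[L]$ is the likelihood ratio of the path under $\mu$ with respect to $\bar u$. For every path, $\mathbb E_u[M]=0$. The total variation distance between the two path laws is therefore
$$\mathbb E\big[(1-\mathbb E_u[L])^+\big]\le\mathbb E\big[(1+M-L)^+\big].$$

If all $x_t\ge-1/2$, then $L\ge1+\log L\ge1+M-\Sigma$. Otherwise $\Sigma>1/4$, and $1+M-L\le5/4+M^2\le5\Sigma+M^2$. In both cases $(1+M-L)^+\le5\Sigma+M^2$.

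Given $u$, the $x_t$ are martingale differences, so $\mathbb E[M^2]=\mathbb E[\Sigma]\le n\rho$. The distance is thus at most $6n\rho$. The reward $r_t\in[0,1]$ depends on a path of length $t+1$, and $\sum_t\lambda^t\,6(t+1)\rho=6\rho H^2$. ∎

### 4.2. Independent levels and stationary recommendations

**Proposition 4.2.** *Let $u_{s,t}=u_s$, where the $u_s\in[\kappa,1-\kappa]$ are independent and $|u_s-\bar u_s|\le\delta\le\kappa$. Then*
$$|R_\mu(\pi)-R(\pi,\bar u)|\le7\kappa^{-3/2}\delta^2H^{3/2}\qquad\text{for all }\pi\in\Pi.$$

The proof, in Appendix B, shows that the curvature of the return in any one level $u_s$ is at most a constant times its slope, whatever the horizon.

### 4.3. Independent levels and history-dependent recommendations

A history-dependent policy can estimate the levels $u_s$ and steer toward the states where it is followed. The next result limits what this can achieve.

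**Proposition 4.3.** *In the Time-invariant Random model with mean $\theta$ and spread at most $\delta\le\kappa$,*
$$V_\mu\le V_\theta+32\kappa^{-3}\delta^2H^{7/4}.$$

The proof is in Appendix C. Informally, the exponent arises as follows. After $N$ visits to a state $s$, the posterior mean of $u_s$ has moved by about $\delta^2\sqrt N$, so a further visit is worth about $\delta^2\sqrt N\Delta_s$. The total variance of the return keeps the typical $\Delta_s$ below $\sqrt H$. A state with high stakes also cannot be revisited often, which gives $N\Delta_s\lesssim H$. Under these two constraints, $\sqrt N\Delta_s$ is largest at $N=\Delta_s=\sqrt H$. Summing over $H$ periods gives $\delta^2H^{7/4}$.

### 4.4. Worst-case instances

**Proposition 4.4.** *All the lower bounds of Theorem 3.2 hold. They are attained with two actions, a deterministic baseline, and identically distributed adherence levels that take two values with equal probability.*

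The constructions are in Appendix D.

*Proof of Theorem 3.2.* The lower bounds are Proposition 4.4. All three quantities are at most $H$, which gives the upper bounds when $\delta>\kappa$. For $\delta\le\kappa$, we use
$$V_\theta-V_\mu\le R_\theta(\pi^\star)-R_\mu(\pi^\star),\qquad V_\mu-R_\mu(\pi^\star)=(V_\mu-V_\theta)+\big(R_\theta(\pi^\star)-R_\mu(\pi^\star)\big).$$
The first two rows of Table 1 follow from Proposition 4.1 with $\rho=\delta^2/(\theta(1-\theta))$. The last row follows from Propositions 4.2 and 4.3. ∎

**Remark 4.1.** In the Time-invariant Random model, Proposition 4.2 shows that $\pi^\star$ is within $14\kappa^{-3/2}\delta^2H^{3/2}$ of the best stationary policy. Applied to the instance of Appendix D.3, it also shows that for large $H$, *every* stationary policy is suboptimal by order $\min\{H,\delta^2H^{7/4}\}$.

## 5. Extensions and discussion

### 5.1. Adversarial choice of the adherence law

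GP (theorem 3.2) also prove equivalence and strong duality for four models in which an adversary chooses a deterministic array with entries in $[\theta,1]$. We can let the adversary choose a law, with any dependence and with realizations below $\theta$.

**Theorem 5.1.** *Let $\mathcal B$ be a set of laws that have all their means in $[\theta,1]$ and satisfy the variance condition of Proposition 4.1. Suppose that some law in $\mathcal B$ has mean $\theta$. Then*
$$V_\theta-6\rho H^2\le\inf_{\mu\in\mathcal B}R_\mu(\pi^\star)\le\sup_{\pi\in\Pi_{\sf H}}\inf_{\mu\in\mathcal B}R_\mu(\pi)\le\inf_{\mu\in\mathcal B}V_\mu\le V_\theta+6\rho H^2.$$
*If all laws in $\mathcal B$ satisfy the assumptions of Proposition 4.2, the left and right error terms can be replaced by $7\kappa^{-3/2}\delta^2H^{3/2}$ and $32\kappa^{-3}\delta^2H^{7/4}$.*

*Proof.* Under $\pi^\star$ and a deterministic array $\bar u\ge\theta$, equation (3.2) gives
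$$\mathbb E[r_t+\lambda v_{s_{t+1}}-v_{s_t}\mid s_t]=(\bar u_{s_t,t}-\theta)\Delta_{s_t}\ge0.$$
Summing with weights $\lambda^t$ yields $R(\pi^\star,\bar u)\ge V_\theta$. The first inequality then follows from Proposition 4.1 or 4.2. The last follows from Proposition 4.1 or 4.3, applied to the law with mean $\theta$. The two middle inequalities always hold. ∎

The case $\rho=0$ recovers all four adversarial equivalences of GP, including strong duality.

### 5.2. Rare large deviations

The exponent $7/4$ requires more than a variance bound. Consider a chain of $n$ states followed by an absorbing state that pays nothing. Action $1$ earns $1$ and stays in place. The baseline action $0$ earns $0$ and moves to the next state. Clearly $V_\theta\le\theta H$.

For $p\in(0,\theta]$, let each $u_s$ independently equal $1$ with probability $p$, and $\theta'=(\theta-p)/(1-p)$ otherwise. The mean is $\theta$ and the variance is $\sigma^2=(1-\theta)(\theta-\theta')$. If action $1$ is always recommended, the expected discount over one sojourn is $\beta=\lambda(1-\theta)/(1-\lambda\theta')$. As $n\to\infty$, the return tends to
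$$H-\frac1\lambda\sum_{i\ge1}\beta^i=\theta H+\frac{\lambda\sigma^2H^2}{1+\lambda\sigma^2H/(1-\theta)}.$$
Under a variance constraint alone, the order in Proposition 4.1 is therefore sharp even for independent levels.

### 5.3. Open directions

We have not optimized the dependence of the constants on $\theta$. Our results also concern the accuracy of AdaMDP, and they do not provide an algorithm for computing $V_\mu$ when its error is large.

## Appendix A. Proof of Theorem 3.1

Expand the product in (3.1) into monomials. Under (3.3), each monomial has the same expectation as for $u\equiv\theta$. Hence statement 1 implies statement 2, which implies statement 3 and the optimality of $\pi^\star$. We now suppose that $\mu$ is not multiplicative and construct an instance with $V_\mu>V_\theta$.

**Step 1: a minimal violation.** Choose $T$ and $(\bar s_t)_{t\in T}$ that violate (3.3) with $|T|$ minimal. Since $\mu$ has mean $\theta$, we have $|T|\ge2$. Let $n=\max T$, $T'=T\setminus\{n\}$, $j=\max T'$ and $s^*=\bar s_n$. Define
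$$U=\prod_{i\in T'}u_{\bar s_i,i},\qquad c_t=\mathbb E[(u_{s^*,t}-\theta)U]\quad(t>j).$$
Minimality gives $\mathbb E[U]=\theta^{|T'|}$, so $c_n\ne0$. The power series $\psi(\beta)=\sum_{t>j}\lambda^t\beta^{t-j-1}c_t$ has bounded coefficients and is not identically zero. Fix $\beta\in(0,1)$ with $\psi(\beta)\ne0$.

**Step 2: the instance.** Let $\eta=(1-\beta)/|\mathcal S|$ and $K=\beta I+\eta\mathbf 1\mathbf 1^\top$. Pick $s^\circ\ne s^*$ and let $d=(e_{s^*}-e_{s^\circ})^\top$, so that $dK=\beta d$. The initial distribution is uniform, the actions are $\{0,+,-\}$, and the baseline plays $0$.

From state $s$, the next state has law $K_s$ under action $0$ and $K_s\pm\eta d$ under action $\pm$. At $s^*$, actions $\pm$ earn $1$ and action $0$ earns $0$. At all other states the reward is $\theta$. In AdaMDP, every period has expected reward at most $\theta$, with equality if $0$ is never recommended. Thus $V_\theta=\theta H$.

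**Step 3: two policies.** The policy $\pi^\pm$ recommends $+$ and $-$ with equal probabilities, with one exception. At period $j$ it recommends $\pm$ if $s_i=\bar s_i$ for all $i\in T'$ and $a_i\ne0$ for all $i\in T'\setminus\{j\}$.

At every period other than $j$, the state moves according to $K$ whether or not the DM adheres. Given $u$, the event that $s_i=\bar s_i$ and $z_i=1$ for all $i\in T'$ therefore has probability $\omega U$, where $\omega>0$ does not depend on $u$. It follows that $s_t$ is uniform for $t\le j$, and that
$$\mathbb P(s_t=s^*\mid u)=\frac1{|\mathcal S|}\pm\eta\,\omega\,U\beta^{t-j-1}\qquad(t>j).$$
We also have $\mathbb E[r_t\mid u]=\theta+\mathbb P(s_t=s^*\mid u)(u_{s^*,t}-\theta)$. Therefore $R_\mu(\pi^\pm)=\theta H\pm\eta\,\omega\,\psi(\beta)$, and one of these two returns exceeds $V_\theta$. ∎

## Appendix B. Proof of Proposition 4.2

Let $(P^1,r^1)$ and $(P^0,r^0)$ be the transition matrices and expected reward vectors of $\pi$ and $\pi_{\sf base}$. For $x\in[\kappa,1-\kappa]^{\mathcal S}$, let $(P^x,r^x)$ be their mixture, with weights $x_s$ and $1-x_s$ in row $s$. Define
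$$G=(I-\lambda P^x)^{-1},\qquad w=Gr^x,\qquad f(x)=p_0^\top w=R(\pi,x),\qquad d^\top=p_0^\top G,$$
$$D_s=r^1_s-r^0_s+\lambda(P_s^1-P_s^0)w,\qquad b_s=\lambda(P_s^1-P_s^0)Ge_s .$$

**Step 1: curvature is controlled by slope.** Differentiation gives $\partial_sG=\lambda Ge_s(P^1_s-P^0_s)G$ and $\partial_sw=D_sGe_s$. Hence $\partial_sd_s=b_sd_s$ and $\partial_sD_s=b_sD_s$, so
$$\partial_sf=d_sD_s,\qquad\partial_s^2f=2b_s\,\partial_sf.\tag{B.1}$$
Let $h_z=G_{ss}-\lambda P_s^zGe_s$ for $z\in\{0,1\}$. The discounted number of visits to $s$ is largest when starting from $s$, so $G_{s's}\le G_{ss}$ and $h_z\ge0$. The identity $G=I+\lambda P^xG$ gives $x_sh_1+(1-x_s)h_0=1$. Thus $h_0,h_1\in[0,1/\kappa]$ and $|b_s|=|h_0-h_1|\le1/\kappa$.

**Step 2: the total slope.** Run the process with the fixed levels $x$, and let $Y_t=r_t+\lambda w_{s_{t+1}}$. We have $\mathbb E[Y_t\mid s_t]=w_{s_t}$ and $Y_t^2\le\lambda w_{s_{t+1}}^2+2H$. Conditioning on $z_t$ gives $\operatorname{Var}(Y_t\mid s_t)\ge x_{s_t}(1-x_{s_t})D_{s_t}^2$. Therefore
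$$\frac\kappa2D_{s_t}^2\le\lambda\mathbb E[w_{s_{t+1}}^2\mid s_t]-w_{s_t}^2+2H.$$
Taking expectations and summing with weights $\lambda^t$ yields $\sum_sd_sD_s^2\le4H^2/\kappa$. Since $\sum_sd_s=H$, the Cauchy–Schwarz inequality gives
$$\sum_s|\partial_sf(x)|\le2\kappa^{-1/2}H^{3/2}.\tag{B.2}$$

**Step 3: interpolation.** For $\tau\in[0,1]$, let $u^\tau=\bar u+\tau(u-\bar u)$. Let $u^{\tau,s}$ be $u^\tau$ with coordinate $s$ reset to $\bar u_s$. This vector is independent of $u_s$, so
$$\frac{d}{d\tau}\mathbb E[f(u^\tau)]=\sum_s\mathbb E\Big[(u_s-\bar u_s)\big(\partial_sf(u^\tau)-\partial_sf(u^{\tau,s})\big)\Big].$$
Solving the linear equation (B.1) along coordinate $s$ gives $\partial_sf(u^{\tau,s})=e^y\partial_sf(u^\tau)$ for some $|y|\le2\tau\delta/\kappa\le2$. In this range, $|e^y-1|\le3.5|y|$. By (B.2), the derivative above is at most $14\tau\kappa^{-3/2}\delta^2H^{3/2}$ in absolute value. Integrating over $\tau$ completes the proof. ∎

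## Appendix C. Proof of Proposition 4.3

Fix $\pi\in\Pi_{\sf H}$ and assume $\delta>0$. All expectations are under $\mu$ and $\pi$. Let $\mathcal F_t$ be generated by $(s_0,z_0,a_0,\dots,s_t)$, and define
$$m_t^s=\mathbb E[u_s\mid\mathcal F_t]-\theta,\qquad N_t^s=1+\#\{j<t:s_j=s\}.$$
We abbreviate $m_t=m_t^{s_t}$, $N_t=N_t^{s_t}$, $\Delta_t=\Delta_{s_t}$ and $X_t=v_{s_t}\in[0,H]$. For $n\ge1$, put
$$A_n=\mathbb E\sum_{t<n}|m_t|\Delta_t,\qquad B_n=H+n+A_n,$$
and let $A_0=0$. We will bound $A_n$ by a small multiple of $B_n$.

**Step 1: the movement of the posterior means.** By (3.1), the $u_s$ remain independent given $\mathcal F_t$, and period $t$ updates only the law of $u_{s_t}$. Let $q_t=\theta+m_t=\mathbb P(z_t=1\mid\mathcal F_t)\in[\kappa,1-\kappa]$. By Bayes' rule,
$$m_{t+1}^{s_t}-m_t=\operatorname{Var}(u_{s_t}\mid\mathcal F_t)\,\frac{z_t-q_t}{q_t(1-q_t)}.\tag{C.1}$$
This increment has conditional mean zero and absolute value at most $b:=\delta^2/\kappa$. Hence
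$$\mathbb E[(m_{t+1}^{s_t})^4\mid\mathcal F_t]\le m_t^4+6b^2m_t^2+4b^3|m_t|+b^4\le m_t^4+8b^2m_t^2+3b^4.$$
Let $\Phi_t=\sum_s(m^s_t)^4/N_t^s$ and $y_t=m_t^2/N_t$. Using $8b^2y_t\le y_t^2/2+32b^4$ and $N_t\ge1$, we get
$$\mathbb E[\Phi_{t+1}-\Phi_t\mid\mathcal F_t]\le\frac{N_t}{N_t+1}(8b^2y_t-y_t^2)+\frac{3b^4}{N_t+1}\le32b^4-\frac{y_t^2}4 .$$
Since $\Phi_0=0$ and $\Phi_n\ge0$,
$$\mathbb E\sum_{t<n}\frac{m_t^4}{N_t^2}\le128\,b^4n.\tag{C.2}$$

**Step 2: high stakes force downward moves.** Equation (3.2) gives
$$\mathbb E[r_t+\lambda X_{t+1}\mid\mathcal F_t]\le X_t+m_t\Delta_t,\qquad \mathbb E[r_t+\lambda X_{t+1}\mid\mathcal F_t,z_t=0]=X_t-\theta\Delta_t.\tag{C.3}$$
Note that $X_{t+1}\le1+r_t+\lambda X_{t+1}$. The first relation in (C.3) then implies
$$\mathbb E[X_{t+1}-X_t\mid\mathcal F_t]\le1+|m_t|\Delta_t.\tag{C.4}$$
Let $Y_t=(X_t-X_{t+1})^+$. The second relation implies $\theta\Delta_t\le1+\mathbb E[Y_t\mid\mathcal F_t,z_t=0]$. Since $\mathbb P(z_t=0\mid\mathcal F_t)\ge\kappa$, we obtain, with Jensen's inequality for the second bound,
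$$\theta\Delta_t\le1+\frac1\kappa\mathbb E[Y_t\mid\mathcal F_t],\qquad\theta^2\Delta_t^2\le2+\frac2\kappa\mathbb E[Y_t^2\mid\mathcal F_t].\tag{C.5}$$

**Step 3: quadratic variation.** We have
$$(X_{t+1}-X_t)^2=(H-X_{t+1})^2-(H-X_t)^2+2(H-X_t)(X_{t+1}-X_t).$$
Summing and using (C.4) gives $\mathbb E\sum_{t<n}Y_t^2\le H^2+2H(n+A_n)\le2B_n^2$. By (C.5),
$$\mathbb E\sum_{t<n}\Delta_t^2\le\frac{2n+4B_n^2/\kappa}{\theta^2}\le\frac{5B_n^2}{\kappa\theta^2}.\tag{C.6}$$

**Step 4: repeated visits.** For $j\le t$,
$$\mathbf 1\{s_t=s_j\}\,Y_t\le(X_j-X_{t+1})^+-(X_j-X_t)^++\mathbf 1\{X_t<X_j\}(X_{t+1}-X_t).$$
This is checked separately in the cases $X_t=X_j$, $X_t>X_j$ and $X_t<X_j$. In the last two, the left side is zero. Both indicators are $\mathcal F_t$-measurable. Summing over $t=j,\dots,n-1$ and using (C.4) gives
$$\mathbb E\sum_{t=j}^{n-1}\mathbf 1\{s_t=s_j\}Y_t\le H+n+A_n=B_n.$$
By (C.5), $\theta\,\mathbb E\sum_{t=j}^{n-1}\mathbf 1\{s_t=s_j\}\Delta_t\le n+B_n/\kappa\le2B_n/\kappa$. We now sum over $j<n$ and use $\sum_{j\le t}\mathbf 1\{s_j=s_t\}=N_t$:
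$$\mathbb E\sum_{t<n}N_t\Delta_t\le\frac{2nB_n}{\kappa\theta}.\tag{C.7}$$

**Step 5: combining the three estimates.** Write
$$|m_t|\Delta_t=\Big(\frac{m_t^4}{N_t^2}\Big)^{1/4}(N_t\Delta_t)^{1/2}(\Delta_t^2)^{1/4}.$$
Hölder's inequality, together with (C.2), (C.6), (C.7) and $\theta\ge2\kappa$, gives
$$A_n\le2560^{1/4}\kappa^{-7/4}\theta^{-1}\delta^2n^{3/4}B_n\le K\delta^2n^{3/4}(H+n+A_n),\qquad K:=4\kappa^{-3}.$$
Let $n_*=\lfloor(2K\delta^2)^{-4/3}\rfloor$. For $n\le n_*$ we have $K\delta^2n^{3/4}\le1/2$, and so
$$A_n\le2K\delta^2n^{3/4}(H+n).\tag{C.8}$$

**Step 6: discounting.** Let $T\ge1$ be a geometric variable with $\mathbb P(T>t)=\lambda^t$. Then $\mathbb E[T]=H$ and $\mathbb E[T^2]\le2H^2$. Since $V_\theta=\mathbb E[X_0]$, telescoping (C.3) up to $n_*$ gives
$$R_\mu(\pi)-V_\theta\le\sum_{t<n_*}\lambda^t\,\mathbb E[|m_t|\Delta_t]+\lambda^{n_*}H=\mathbb E[A_{\min\{T,n_*\}}]+H\,\mathbb P(T\ge n_*+1).$$
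By (C.8) and Jensen's inequality, the first term is at most
$$2K\delta^2\big(H\,\mathbb E[T^{3/4}]+\mathbb E[T^{7/4}]\big)\le6K\delta^2H^{7/4}.$$
By Markov's inequality, the second is at most $H\,\mathbb E[T^{3/4}](n_*+1)^{-3/4}\le2K\delta^2H^{7/4}$. The total is $32\kappa^{-3}\delta^2H^{7/4}$. ∎

## Appendix D. Proof of Proposition 4.4

Throughout, the actions are $\{0,1\}$ and the baseline plays $0$. Every adherence level has the uniform law $\nu$ on $\{\theta-\delta,\theta+\delta\}$. All constants depend only on $\theta$. Since $H\ge2$, we have $\lambda^H\ge1/4$.

For each exponent $\alpha$, it suffices to prove a lower bound $c\,\delta^2H^\alpha$ under the assumption
$$\delta^2H^{\alpha-1}\le\varepsilon_0,\tag{D.1}$$
where $\varepsilon_0\le\kappa^2$ is a positive constant of our choice. Larger values of $\delta$ then follow, because Loss, Gain and Regret are nondecreasing in $\delta$. Note that (D.1) implies $\delta\le\kappa$.

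For Loss and Gain, we may also assume that $H$ exceeds any given constant, since the examples of Section 3.3 give the lower bound $\delta^2/2$. The Unconstrained model inherits its lower bounds from the Time- and State-invariant model.

We will use the binomial tail $F_{n,j}(x)=\mathbb P(\mathrm{Bin}(n,x)\ge j)$. For $1\le j\le n$,
$$F_{n,j}'(x)=n\binom{n-1}{j-1}x^{j-1}(1-x)^{n-j},\qquad F''_{n,j}(x)=F'_{n,j}(x)\,\frac{j-1-(n-1)x}{x(1-x)}.$$
By Stirling's formula, there are constants $c_0>0$ and $n_0$ such that
$$F'_{n,j}(x)\ge c_0\sqrt n\quad\text{whenever }n\ge n_0,\ x\in[\kappa,1-\kappa],\ |j-nx|\le5\sqrt n.\tag{D.2}$$

### D.1. Loss and Gain for a common level ($\alpha=2$)

Let $n=\lfloor H\rfloor$. The states are the pairs $(i,k)$ with $0\le k\le i\le n$, and the process starts at $(0,0)$. For $i<n$, action $a$ earns $0$ and leads to $(i+1,k+a)$. The state $(n,k)$ is absorbing and pays $\mathbf 1\{k\ge j\}$ per period.

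Since $a_t\le z_t$, always recommending $1$ is optimal for every common level $x$. Its return is $\lambda^nHF_{n,j}(x)$.

Take $j=\lceil n\theta\pm3\sqrt n\rceil$. By (D.1), $n\delta\le\sqrt n$. For $|x-\theta|\le\delta$, we therefore have $|j-nx|\le5\sqrt n$ and $\pm(j-1-(n-1)x)\ge\sqrt n$. By (D.2), $\pm F''_{n,j}(x)\ge4c_0n$. Taylor's formula gives
$$\pm(V_\mu-V_\theta)\ge\frac H4\cdot2c_0n\delta^2\ge\frac{c_0}4\,\delta^2H^2 .$$

### D.2. Loss for independent levels ($\alpha=3/2$)

We modify the previous instance so that, for $i<n$, action $0$ stays at $(i,k)$ with probability $1/2$ and moves to $(i+1,k)$ otherwise. The levels $u_s$ are now independent, and $j$ is chosen below.

Suppose that action $1$ is implemented with probability $x$ in each period spent at $(i,k)$. Let $\gamma(x)$ be the expected discount at the exit time, and let $\phi(x)$ be the part due to exits toward $(i+1,k+1)$. Then
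$$\gamma(x)=\frac{\lambda(1+x)}{2-\lambda+\lambda x},\qquad\phi(x)=\frac{2\lambda x}{2-\lambda+\lambda x}.$$
Both functions are increasing and concave. Moreover, $\lambda^2\le\gamma\le1$ and $1/8\le-\phi''\le4$. Put
$$p=\frac{\phi(\theta)}{\gamma(\theta)}=\frac{2\theta}{1+\theta}\in[2\kappa,1-\kappa],\qquad p'=\frac{\mathbb E_\nu[\phi]}{\gamma(\theta)}.$$
The bounds on $\gamma$ and $\phi''$ give $\delta^2/16\le p-p'\le8\delta^2$. Define
$$W(i,k)=H\gamma(\theta)^{n-i}\,\mathbb P\big(k+\mathrm{Bin}(n-i,p')\ge j\big),$$
which is nonnegative and nondecreasing in $k$.

We claim that, under any policy, the expected continuation return given the history at the first entry into $(i,k)$ is at most $W(i,k)$. This is clear for $i=n$, and we proceed by backward induction. At the first entry into $(i,k)$, the level of that state has conditional law $\nu$. Reveal its value $x$ to the recommender, and replace the continuation returns at exit by their upper bounds $W(i+1,\cdot)$. The resulting one-state problem has an optimal stationary control, so its value is
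$$\max_{0\le y\le x}\ \Big\{\gamma(y)W(i+1,k)+\phi(y)\big(W(i+1,k+1)-W(i+1,k)\big)\Big\}.$$
The maximum is attained at $y=x$. Averaging over $x$ and using $\mathbb E_\nu[\gamma]\le\gamma(\theta)$ proves the claim.

Thus $V_\mu\le H\gamma(\theta)^nF_{n,j}(p')$. For $u\equiv\theta$ the same recursion is exact, and it gives $V_\theta=H\gamma(\theta)^nF_{n,j}(p)$.

Take $j=\lceil np\rceil$. By (D.1), $p-p'\le n^{-1/2}$, so (D.2) applies on $[p',p]$ for large $H$. Since $\gamma(\theta)^n\ge\lambda^{2n}\ge1/16$,
$$V_\theta-V_\mu\ge\frac H{16}\cdot c_0\sqrt n\cdot\frac{\delta^2}{16}\ge c\,\delta^2H^{3/2}.$$

### D.3. Gain for independent levels ($\alpha=7/4$)

**Step 1: the instance.** Let $L=\lfloor\sqrt H\rfloor$. Each integer position $i$ with $|i|<L$ has three states: a *gate*, a *test* and a *bypass*. The positions $\pm L$ are single absorbing states. Every state at position $i$ pays $1/2+i/(2L)$, and the process starts at the gate of position $0$. The transitions are as follows.

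- At a gate, action $1$ leads to the test and action $0$ to the bypass of the same position.
- From the bypass of $i$, the process moves to the gate of $i+1$ or $i-1$ with equal probabilities.
- From the test of $i$, action $a$ leads to the gate of $i+1$ with probability $(1+a-\theta)/2$, and to the gate of $i-1$ otherwise.

Here the gates of $\pm L$ are the absorbing states. The position has drift $a_t-\theta$ at a test and zero drift elsewhere. For every policy and every adherence law, the return is therefore
$$\frac H2+\frac{\lambda H}{2L}\sum_t\lambda^t\,\mathbb E\big[(a_t-\theta)\mathbf 1\{s_t\text{ is a test}\}\big].\tag{D.3}$$
Since $a_t\le z_t$, this gives $V_\theta=H/2$.

**Step 2: the policy.** Let $J=\lfloor\varepsilon L\rfloor$, where $\varepsilon\in(0,1/4)$ is a constant fixed in Step 5. Call a position $i$ *active* if $|i|\le L/6$.

The policy $\pi$ recommends $1$ at every test. At an active gate, it recommends $1$ on the first $J$ visits. On the next $J$ visits, it recommends $1$ if and only if, among the tests resulting from those first $J$ visits, the number of adherences exceeded $\theta$ times the number of tests. In all other situations it recommends $0$.

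We draw the relevant adherence decisions in advance. For active $i$ and $k\le2J$, let $\zeta_{ik}$ be the decision at the $k$th visit to gate $i$. Let $\xi_{ik}$ be the decision at the ensuing test, which is used only if that test occurs. Given $u$, these are independent Bernoulli variables. The arrays $Z_i=(\zeta_{ik},\xi_{ik})_{k\le2J}$ are independent and identically distributed. The sequence of states and actions is a function of these arrays and of independent transition randomness.

Let $T_{ik}\le\infty$ be the time of the $k$th visit to gate $i$, with $\lambda^\infty=0$. If this visit occurs, it leads to a test exactly when $I_{ik}=1$, where
$$I_{ik}=\zeta_{ik}\quad(k\le J),\qquad I_{ik}=\zeta_{ik}\,\mathbf 1\Big\{\sum_{l\le J}\zeta_{il}(\xi_{il}-\theta)>0\Big\}\quad(J<k\le2J).$$
Write $U_i$ for the adherence level of test $i$, and let
$$m_{ik}=\mathbb E\big[U_i-\theta\ \big|\ (\zeta_{il})_{l\le k},\ (I_{il}\xi_{il})_{l<k}\big].$$
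Both $I_{ik}$ and $m_{ik}$ are functions of $Z_i$. As in (C.1), $(m_{ik})_k$ is a martingale that starts at $0$ and has increments bounded by $\delta^2/\kappa$. Hence
$$\Big\|\sum_{k\le2J}|m_{ik}|\Big\|_2\le\frac{(2J)^{3/2}\delta^2}\kappa\le\frac{3\delta^2J^{3/2}}\kappa.\tag{D.4}$$

By (3.1), the conditional probability of adherence at a test at time $T_{ik}+1$ is $\theta+m_{ik}$. So (D.3) becomes
$$R_\mu(\pi)-V_\theta=\frac{\lambda^2H}{2L}\sum_{i\text{ active}}G_i,\qquad G_i=\mathbb E\sum_{k\le2J}\lambda^{T_{ik}}I_{ik}m_{ik}.\tag{D.5}$$
The array $Z_i$ is not used before time $T_{i1}$, so it is independent of $T_{i1}$. Let $g=\mathbb E\sum_kI_{ik}m_{ik}$. We replace each $\lambda^{T_{ik}}$ by $\lambda^{T_{i1}}$ and bound the error by Cauchy–Schwarz and (D.4). Since $\lambda^{T_{i1}}-\lambda^{T_{i,2J}}\in[0,1]$, this gives
$$G_i\ge g\,\mathbb E[\lambda^{T_{i1}}]-\frac{3\delta^2J^{3/2}}\kappa\Big(\mathbb E\big[\lambda^{T_{i1}}-\lambda^{T_{i,2J}}\big]\Big)^{1/2}.\tag{D.6}$$

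**Step 3: the gain at one position.** The variable $I_{ik}$ is determined by the information that defines $m_{ik}$. Thus $\mathbb E[I_{ik}m_{ik}]=\mathbb E[I_{ik}(U_i-\theta)]$, which is zero for $k\le J$ by independence.

For $k>J$, condition on all the $\zeta_{il}$, and let $N=\sum_{l\le J}\zeta_{il}$ and $j=\lfloor N\theta\rfloor+1$. The conditional expectation of $I_{ik}(U_i-\theta)$ is
$$\zeta_{ik}\,\frac\delta2\big(F_{N,j}(\theta+\delta)-F_{N,j}(\theta-\delta)\big)\ge0.$$
By (D.1), $\delta\sqrt N\le1$. By (D.2), this expression is therefore at least $\zeta_{ik}c_0\delta^2\sqrt N$ when $N\ge n_0$.

The adherence level of the gate is at least $\kappa$. Conditioning on it and applying Chebyshev's inequality, we get $\mathbb P(\zeta_{ik}=1,\ N\ge\kappa J/2)\ge\kappa/2$ for large $J$. Summing over the $J$ values of $k$ gives
$$g\ge c_1\delta^2J^{3/2},\qquad c_1=c_0(\kappa/2)^{3/2}.\tag{D.7}$$

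**Step 4: the visit times.** First suppose that $u\equiv\theta$. The position at even periods is then a simple symmetric random walk absorbed at $\pm L$. We use the gambler's ruin formulas (Feller 1968, chapter XIV). A walk at distances $a$ and $b$ from two barriers reaches the former first with probability $b/(a+b)$, and it needs $ab$ steps on average to reach one of them.

Let $i$ be active. From $0$, the walk is absorbed before reaching $i$ with probability at most $|i|/L$. The expected time until it reaches $i$ or is absorbed is $2|i|L$ periods. Since $1-\lambda^t\le t/H$ and $L^2\le H$,
$$\mathbb E_\theta[\lambda^{T_{i1}}]\ge1-\frac{|i|}L-\frac{2|i|L}H\ge\frac12 .$$
From $i$, the walk is absorbed before returning with probability $L/(L^2-i^2)\le2/L$. The expected time until return or absorption is $2L$ periods. By the strong Markov property,
$$\mathbb E_\theta\big[\lambda^{T_{i1}}-\lambda^{T_{i,2J}}\big]\le2J\Big(\frac2L+\frac{2L}H\Big)\le8\varepsilon.$$

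We now transfer these bounds to $\mu$. Let $\rho=\delta^2/(\theta(1-\theta))\le\delta^2/\kappa$. For one sequence of $2J$ draws with a common parameter of law $\nu$, the likelihood ratio with respect to independent Bernoulli$(\theta)$ draws has second moment
$$\mathbb E_{x,x'\sim\nu}\Big(1+\frac{(x-\theta)(x'-\theta)}{\theta(1-\theta)}\Big)^{2J}=\frac{(1+\rho)^{2J}+(1-\rho)^{2J}}2\le e^{2J^2\rho^2},$$
where $x$ and $x'$ are independent. For $L\ge6$, the arrays $Z_i$ consist of at most $L$ such sequences, and these are independent. Their joint likelihood ratio thus has second moment at most $e^{2L^3\rho^2}$, which is at most $e^{2\varepsilon_0^2/\kappa^2}$ by (D.1).

The total variation distance between the two laws of the arrays is consequently at most $\frac12(e^{2\varepsilon_0^2/\kappa^2}-1)^{1/2}$. We choose $\varepsilon_0$ so that this is at most $\varepsilon$. Under $\mu$, we obtain
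$$\mathbb E[\lambda^{T_{i1}}]\ge\frac12-\varepsilon,\qquad\mathbb E\big[\lambda^{T_{i1}}-\lambda^{T_{i,2J}}\big]\le9\varepsilon.\tag{D.8}$$

**Step 5: conclusion.** Combining (D.6), (D.7) and (D.8),
$$G_i\ge\delta^2J^{3/2}\Big(c_1\big(\tfrac12-\varepsilon\big)-\frac{9\sqrt\varepsilon}\kappa\Big).$$
The constant $c_1$ does not depend on $\varepsilon$. We first fix $\varepsilon$ so that the bracket is at least $c_1/4$, then fix $\varepsilon_0$ as in Step 4, and finally take $H$ large. There are at least $L/6$ active positions, so (D.5) yields
$$V_\mu-V_\theta\ge R_\mu(\pi)-V_\theta\ge\frac{c_1}{192}\,\delta^2HJ^{3/2}\ge c\,\delta^2H^{7/4}.$$

### D.4. From Gain to Regret

Each lower bound on Gain, in Section 3.3, D.1 and D.3, provides an instance and a policy $\pi$ for which $\Gamma=R_\mu(\pi)-V_\theta>0$ has the required order. Let $w=V_\theta+\Gamma/2\le H$.

Add a new initial state $o$ with reward $0$. At $o$, action $1$ leads to the initial state of the original instance, and action $0$ leads to a new absorbing state that pays $w/H$ per period. Extend $\mu$ to the new states within the same model.

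Since $w>V_\theta$, every optimal policy of the enlarged AdaMDP recommends $0$ at $o$. It therefore earns $\lambda w$ under any adherence law. Recommending $1$ at $o$ and then following $\pi$ earns
$$\lambda w+\lambda\,\mathbb E\big[u_o\big(R(\pi,u)-w\big)\big].$$
For independent levels, $u_o$ is independent of $R(\pi,u)$. For a common level, both are nondecreasing functions of that level. In either case their covariance is nonnegative, so the regret is at least $\lambda\theta\Gamma/2\ge\theta\Gamma/4$. This completes the proof of Proposition 4.4. ∎
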